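# Link Prediction with Many Outliers: Optimal Rates in Polynomial Time and a Computational Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study link prediction in a partially observed network made of $m$ inliers and $\epsilon m$ adversarial outliers. The connection probabilities of the inliers have rank $k$, and their expected observed degrees are at most of order $d$. Existing bounds on the normalised squared error are at best of order $k/d+\epsilon$, and do not vanish when the outliers form a fixed share of the network. We prove that for every bounded $\epsilon$, even when the outliers are the majority, the minimax rate is $k/d+\sqrt{\epsilon k/d}$, and we attain it in polynomial time for every fixed rank. In mean absolute error, the same estimator matches, up to a constant, an oracle that knows the inliers. No incoherence or eigenvalue condition is needed. For fixed rank, we then determine how many outliers can be tolerated. Up to logarithms, consistent prediction is possible until $\epsilon$ reaches $d$. A semidefinite program succeeds until $\epsilon$ reaches $\sqrt d$, and this exponent cannot be improved in polynomial time under the planted clique conjecture and its sparse analogue.

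## 1 Introduction

Network data are often both incomplete and contaminated. Many pairs of nodes are never examined, and some nodes, such as fake accounts, choose their links in order to mislead the analyst. Fake accounts are cheap to create, so they need not be few. This paper asks how well the links between the genuine nodes can be predicted in their presence, and at what computational cost.

Gaucher, Klopp and Robin [12] model the inliers by a connection matrix of rank $k$ with entries at most $\rho$, and let the outliers connect with arbitrary probabilities at most $\gamma$, where $\gamma\ge\rho$. Write $d$ for the observed degree of the inliers and $\epsilon$ for the number of outliers per inlier. Under uniform sampling, the normalised squared error of their estimator on pairs of inliers is bounded by a multiple of $k/d+\epsilon\gamma/\rho$. For balanced block models, Chen et al. [6] obtain $k/d+\epsilon$ in polynomial time, against outliers that may inspect the graph. A term linear in $\epsilon$ also appears in robust matrix completion [17]. Such a term is unavoidable if the rows of the corrupted nodes must be estimated. We show that it is avoidable on pairs of inliers.

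Two other lines of work are related to ours. The first is community detection with a small fraction of corrupted nodes [4, 19], which relies on well separated blocks. The second is learning with a dishonest majority. Christiano [7] bounds the regret of the honest users in an online setting. Charikar, Steinhardt and Valiant [5] output a short list of candidate solutions. Their method finds a planted clique of size about $n^{2/3}$ among $n$ nodes when the edges leaving the clique are random, and this size was later brought close to $n^{1/2}$ [3]. These results do not give rates for low-rank link prediction.

Our contributions are the following.

* **The minimax rate in polynomial time.** For bounded $\epsilon$, Theorems 1 and 2 identify the minimax rate of the $q$-th power loss, $1\le q\le2$, as $(k/d)^{q/2}+\sqrt{\epsilon k/d}$. There is no logarithmic gap, and the estimator is computed in time $n^{O(k)}$.
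* **A computational barrier.** Theorem 3 shows that one semidefinite program, whose size does not depend on $k$, is consistent when $\epsilon\ll\sqrt{d/k}$. Theorem 4 shows that an inefficient estimator tolerates nearly $d/k$ outliers per inlier. Theorem 5 shows that an efficient estimator tolerating $d^{1/2+\delta}$ would find planted independent sets below their conjectured threshold. In dense networks, the exponent $2/3$ is thus a true barrier for link prediction when all edges of the outliers are adversarial.

We use several existing ideas. Averaging only the predictors that claim a given pair comes from the "specialists" of Freund et al. [11]. Spreading a pseudo-distribution over all explanations of the data comes from list-decodable regression [15, 20], and our logarithmic objective is Kelly's proportional fairness [16]. The main new tool is a sum-of-squares rank inequality (Lemma 3), whose proof is inspired by volume sampling [9]. The overlapping hypotheses of our lower bound are akin to those of Steinhardt [22].

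### 1.1 Example: a cloned network

Take a random graph with edge probability $1/2$ in which an independent set $S$ has been planted, and replace each node by many identical clones. The resulting network has two legitimate readings. In the first, the inliers are one clone of each node outside $S$, and they connect with probability $1/2$. In the second, the inliers are the clones of the nodes of $S$, and they connect with probability $0$.

No procedure can tell which reading is right, so outliers cannot be detected. Prediction is still possible, since one may answer $0$ on the clones of $S$ and $1/2$ elsewhere. Our estimators generalise this answer by serving all readings at once. The example also explains the computational barrier, because a good answer reveals $S$.

### 1.2 Organisation of the paper

Section 2 describes the model and Section 3 the estimators. Section 4 contains the results, and Section 5 concludes. All proofs are in Appendix A.

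### 1.3 Notations

* The entry-wise product is $\odot$ and the Frobenius scalar product is $\langle\cdot,\cdot\rangle$. The Frobenius, nuclear, operator and largest-entry norms are $\|\cdot\|_F$, $\|\cdot\|_*$, $\|\cdot\|_{op}$ and $\|\cdot\|_\infty$.
* The factorisation norm is $\gamma_2(M)=\min_{M=UV^\top}\max_i\|U_{i,\cdot}\|\max_j\|V_{j,\cdot}\|$.
* The set of inliers is $\mathcal I$, and $I=\mathcal I\times\mathcal I$. The restriction of $M$ to $I$ is $M_{|I}$. Matrices indexed by a subset of the nodes are padded with zeros when needed.
* The constants $C,c>0$, and those hidden in $O(\cdot)$, depend only on the parameter $\kappa$ defined below.

## 2 General model

The network is undirected and has $n=m+s$ nodes, of which $m\ge3$ are inliers and $s$ are outliers. For each pair of distinct nodes we see one of three symbols: edge, non-edge or missing. We set $\Omega_{ij}=1$ if the pair is observed, and $A_{ij}=1$ if it is an edge. Both matrices have zero diagonal.

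**Probability of connection between inliers.** For inliers $i<j$, the variables $A_{ij}\sim\mathrm{Bernoulli}(L^*_{ij})$ are independent. The symmetric matrix $L^*$ has rank at most $k$ and entries in $[0,\rho]$, with $\rho\le1/2$.

**Missing data pattern.** For inliers $i<j$, the variables $\Omega_{ij}\sim\mathrm{Bernoulli}(\Pi_{ij})$ are independent, and independent of $A_{|I}$. The matrix $\Pi$ is unknown and may depend on $L^*$. It satisfies $p\le\Pi_{ij}\le\kappa p$.

**Connections of outlier nodes.** The symbols of all pairs containing an outlier are arbitrary. They may depend on the realised edges and missing links of the inliers. This includes the outliers of [12], whose edges are independent.

**Identifiability and risk.** As Section 1.1 shows, $\mathcal I$ need not be identifiable. An estimator knows $m,k,\rho,p,\kappa$, and returns a matrix $\widehat L\in[0,\rho]^{n\times n}$ of any rank. For $1\le q\le2$, its error is
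$$\mathrm{err}_q(\widehat L)=\frac1{m^2\rho^q}\sum_{(i,j)\in I}|\widehat L_{ij}-L^*_{ij}|^q .$$
Its risk $\mathcal R_q(\widehat L)$ is the supremum of $\mathbb E\,\mathrm{err}_q(\widehat L)$ over $\mathcal I$, $L^*$, $\Pi$ and the behaviour of the outliers. We write
$$d=mp\rho,\qquad \theta=k/d,\qquad \epsilon=s/m .$$

## 3 Estimation procedure

Set $M^*=L^*/\rho$ and $Y=\Omega\odot A/(\kappa p\rho)$. If $\kappa=1$, let $W$ be the all-ones matrix. Otherwise let $W_{ij}=\Omega_{ij}/(\kappa p)$ for $i\ne j$, and $W_{ii}=1$. Let $\tau=C_0m/\sqrt d$, where $C_0\ge1$ is the constant of Lemma 1.

A set of nodes and a low-rank matrix $M$ *explain* the data if $Y-W\odot M$ has operator norm at most $\tau$ on this set. We look for a mixture of explanations that covers all pairs as evenly as possible. Each pair is then predicted by averaging the explanations that cover it. The two estimators below use two convex relaxations of the set of mixtures.

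**The moment relaxation.** Consider variables $w\in\mathbb R^n$ and $U,V\in\mathbb R^{n\times k}$. Put $D=\mathrm{diag}(w)$ and $M=UV^\top$. Let $\mathsf U=[\mathrm{diag}(U_{\cdot,1}),\dots,\mathrm{diag}(U_{\cdot,k})]$, an $n\times nk$ matrix, and define $\mathsf V$ in the same way. For any matrix $Z$,
$$Z\odot M=\mathsf U(\mathrm{Id}_k\otimes Z)\mathsf V^\top .\tag{1}$$
We relax the requirement that the four polynomial matrices
$$D,\qquad k^{-1/4}\mathsf U,\qquad k^{-1/4}\mathsf V^\top,\qquad \tau^{-1}D(Y-W\odot M)D\tag{2}$$
be contractions. Let $\ell=8k(1+\lceil\log_2 (2\kappa)\rceil)$. Let $\mathcal K_1$ be the set of *pseudo-expectations*, that is, linear forms $\widetilde{\mathbb E}$ on polynomials of degree at most $2\ell$ such that:

* $\widetilde{\mathbb E}1=1$, and $\widetilde{\mathbb E}f^2\ge0$ whenever $\deg f\le\ell$;
* $\widetilde{\mathbb E}\|Gv\|^2\le\widetilde{\mathbb E}\|v\|^2$ for each $G$ in (2) and each vector $v$ of polynomials of degree at most $\ell-\deg G$.

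To an element of $\mathcal K_1$ we attach the matrices $Q_{ij}=\widetilde{\mathbb E}[w_i^2w_j^2]$ and $N_{ij}=\widetilde{\mathbb E}[w_i^2w_j^2M_{ij}]$.

**The small relaxation.** Let $\mathcal K_2$ be the set of triples $(Q,N,R)$ of symmetric $n\times n$ matrices such that
$$Q\succeq0,\qquad Q_{ii}=1,\qquad \begin{pmatrix}Q_{ij}&N_{ij}\\N_{ij}&R_{ij}\end{pmatrix}\succeq0\quad\text{for all }i,j,$$
$$\gamma_2(N)\le\sqrt k,\qquad\gamma_2(R)\le k,$$
$$\|Q\odot Y-N\odot W\|_{op}\le\tau,\qquad\|N\odot Y-R\odot W\|_{op}\le\sqrt k\,\tau .$$

**Algorithm 1.** For $a\in\{1,2\}$:

1. Maximise $\sum_{i,j\in[n]}\log Q_{ij}$ over $\mathcal K_a$, up to an additive error $1/(8n^4)$.
2. Let $\widehat M_{ij}$ be the projection of $N_{ij}/Q_{ij}$ on $[0,1]$.
3. Return $\widehat L^{(a)}=\rho\widehat M$.

**Proposition 1.** *If $d\ge k$, then $\widehat L^{(1)}$ is computable in time $n^{O(k)}$, and $\widehat L^{(2)}$ in time $n^{O(1)}$.*

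## 4 Theoretical analysis

### 4.1 Assumptions on the sampling scheme

**Assumption 1.** $d\ge\max(k,\log m)$.

The logarithmic condition is the one used in [12]. The condition $d\ge k$ only excludes a regime in which consistent estimation is impossible.

**Assumption 2.** Either $\kappa=1$ or $k\rho\le1$.

Thus uniform sampling needs no further condition. Unknown non-uniform sampling is allowed in sparse networks.

### 4.2 Estimation of the connection probabilities

Our main result is proved in Appendix A.3.

**Theorem 1.** *Under Assumptions 1 and 2, with probability at least $1-2/m^2$, for every behaviour of the outliers and every $q\in[1,2]$,*
$$\mathrm{err}_q(\widehat L^{(1)})\le C\big(\theta^{q/2}+\sqrt{\epsilon\theta}+\epsilon\sqrt\theta\big).$$

The next bound, proved in Appendix A.4, holds regardless of computational cost.

**Theorem 2.** *Let $2\le k\le d$. For every $s\ge0$, every $q\in[1,2]$ and every estimator,*
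$$\mathcal R_q(\widehat L)\ge c\min\big(1,\ \theta^{q/2}+\sqrt{\epsilon\theta}\big).$$

Since $\mathrm{err}_q\le1$ and $2/m^2\le\theta$, the two theorems combine as follows.

**Corollary 1.** *Let $k\ge2$ and $\epsilon\le\epsilon_0$, where $\epsilon_0$ is any constant. Under Assumptions 1 and 2,*
$$\inf_{\widehat L}\mathcal R_q(\widehat L)\asymp\mathcal R_q(\widehat L^{(1)})\asymp\Big(\frac kd\Big)^{q/2}+\sqrt{\frac{\epsilon k}d},$$
*with constants depending only on $\kappa$ and $\epsilon_0$.*

For $q=2$ the rate is $k/d+\sqrt{\epsilon k/d}$. It is of smaller order than $k/d+\epsilon$ whenever $\epsilon\gg k/d$, and it does not involve the degrees of the outliers.

For $q=1$ the rate is $\sqrt{k/d}$, which is the minimax rate without outliers. Even if 99% of the nodes are adversarial, the mean absolute error changes only by a constant factor.

The lower bound $\sqrt{\epsilon\theta}$ uses outliers that react to the inliers' edges, whereas the lower bound $\theta^{q/2}$ does not. For the independent outliers of [12], we therefore claim optimality only when $\epsilon\lesssim\theta^{q-1}$. For $q=1$ this covers all bounded $\epsilon$.

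### 4.3 The largest tolerable number of outliers

We now let $\epsilon$ grow. Since $\mathrm{err}_1^q\le\mathrm{err}_q\le\mathrm{err}_1$, consistency does not depend on $q$, and we take $q=1$. The next two results are proved in Appendices A.5 and A.6.

**Theorem 3.** *Under Assumptions 1 and 2, with probability at least $1-2/m^2$,*
$$\mathrm{err}_1(\widehat L^{(2)})\le C\big((1+\epsilon)\sqrt\theta\big)^{1/2}.$$

**Theorem 4.** *Under Assumption 1, there is an estimator such that, with probability at least $1-1/m^2$,*
$$\mathrm{err}_1(\widehat L)\le C\log(m)\sqrt{(1+\epsilon)\theta}.$$

Theorem 4 matches Theorem 2 for all $\epsilon$, up to a logarithm. To show that efficient estimators cannot do the same, we use the planted independent set model $\mathcal G(n_0,\beta,\alpha)$. Each of $n_0$ vertices joins a set $S$ independently with probability $\alpha$. Pairs inside $S$ are non-edges, and each other pair is an edge independently with probability $\beta$.

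**Conjecture 1.** *Fix $c_0,\delta>0$. Consider a sequence of parameters with $\beta\le1/2$, $n_0\beta\ge n_0^{c_0}$, $\alpha n_0\to\infty$ and $\alpha\le(n_0\beta)^{-1/2-\delta}$. No randomised polynomial-time algorithm recovers $S$ with probability tending to one.*

For $\beta=1/2$ this is the search form of the planted clique conjecture, applied to the complement graph. Known algorithms need $\alpha\gtrsim(n_0\beta)^{-1/2}$ [1, 8]. See [14] for sum-of-squares evidence in sparse graphs, and [21] for low-degree evidence on planted recovery problems.

The following reduction is unconditional. It is proved in Appendix A.7.

**Theorem 5.** *Let $k\ge1$, and assume $\kappa\ge2$ or $p=1$. Let $m\to\infty$, with $\alpha\le1/4$, $\alpha d/\log m\to\infty$ and $s\ge4m/\alpha$. Suppose that $\mathcal R_1(\widehat L)\le1/10$. Then, for some $n_0\asymp m\log m$, the planted set of $\mathcal G(n_0,p\rho,\alpha)$ can be recovered with probability $1-o(1)$, using $n^{O(1)}$ operations and calls to $\widehat L$.*

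**Corollary 2.** *Fix $k\ge2$, $\kappa\ge2$, $c_0>0$ and $\delta\in(0,1/2)$. Let $m\to\infty$ with $k\rho\le1$ and $d\ge m^{c_0}$.*

1. *If $\epsilon=o(\sqrt d)$, a polynomial-time estimator is consistent.*
2. *If $d^{1/2+\delta}\le\epsilon=o(d/\log^2m)$, consistent estimators exist. Under Conjecture 1, none runs in polynomial time.*
3. *If $\epsilon\ge d$, no estimator is consistent.*

The hardness statement is Theorem 5 with $\alpha=4d^{-1/2-\delta}$, for which $\alpha\le(n_0p\rho)^{-1/2-\delta/2}$ when $m$ is large. The other statements are Theorems 3, 4 and 2.

## 5 Conclusion

Links between inliers can be predicted at the minimax rate, in polynomial time for fixed rank, whatever constant share of the nodes is adversarial. Detecting the outliers is not needed, and is in general impossible. When the outliers vastly outnumber the inliers, computation becomes the obstacle, under Conjecture 1, long before information does.

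Two questions remain open. We do not know whether the rate of Corollary 1 can be reached in time polynomial in both $n$ and $k$. We also do not know the best polynomial-time rate when $1\ll\epsilon\ll\sqrt{d/k}$. Our estimators are designed for their guarantees, and we have not studied them numerically.

## References

[1] N. Alon, M. Krivelevich, B. Sudakov. Finding a large hidden clique in a random graph. *Random Structures & Algorithms*, 1998.

[2] A. Bandeira, R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Annals of Probability*, 2016.

[3] R.-D. Buhai, P. Kothari, D. Steurer. Algorithms approaching the threshold for semi-random planted clique. *STOC*, 2023.

[4] T. Cai, X. Li. Robust and computationally feasible community detection in the presence of arbitrary outlier nodes. *Annals of Statistics*, 2015.

[5] M. Charikar, J. Steinhardt, G. Valiant. Learning from untrusted data. *STOC*, 2017.

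[6] H. Chen, J. Ding, T. d'Orsi, Y. Hua, C.-H. Liu, D. Steurer. Private graphon estimation via sum-of-squares. arXiv:2403.12213, 2024.

[7] P. Christiano. Collaborative prediction with expert advice. arXiv:1603.06265, 2016.

[8] A. Coja-Oghlan. Finding large independent sets in polynomial expected time. *STACS*, 2003.

[9] A. Deshpande, L. Rademacher, S. Vempala, G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2006.

[10] N. Fleming, P. Kothari, T. Pitassi. Semialgebraic proofs and efficient algorithm design. *Foundations and Trends in Theoretical Computer Science*, 2019.

[11] Y. Freund, R. Schapire, Y. Singer, M. Warmuth. Using and combining predictors that specialize. *STOC*, 1997.

[12] S. Gaucher, O. Klopp, G. Robin. Outliers detection in networks with missing links. arXiv:1911.13122, 2019.

[13] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

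[14] C. Jones, A. Potechin, G. Rajendran, M. Tulsiani, J. Xu. Sum-of-squares lower bounds for sparse independent set. *FOCS*, 2021.

[15] S. Karmalkar, A. Klivans, P. Kothari. List-decodable linear regression. *NeurIPS*, 2019.

[16] F. Kelly. Charging and rate control for elastic traffic. *European Transactions on Telecommunications*, 1997.

[17] O. Klopp, K. Lounici, A. Tsybakov. Robust matrix completion. *Probability Theory and Related Fields*, 2017.

[18] N. Linial, S. Mendelson, G. Schechtman, A. Shraibman. Complexity measures of sign matrices. *Combinatorica*, 2007.

[19] A. Liu, A. Moitra. Minimax rates for robust community detection. *FOCS*, 2022.

[20] P. Raghavendra, M. Yau. List decodable learning via sum of squares. *SODA*, 2020.

[21] T. Schramm, A. Wein. Computational barriers to estimation from low-degree polynomials. *Annals of Statistics*, 2022.

[22] J. Steinhardt. Does robustness imply tractability? A lower bound for planted clique in the semi-random model. arXiv:1704.05120, 2017.

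## A Proofs

Section A.1 collects the tools. Sections A.2 to A.7 prove the results of the paper, and Section A.8 proves the auxiliary lemmas. Throughout, $B=\mathbb EW_{|I}$. Its entries lie in $[1/\kappa,1]$, and $\mathbb EY_{ij}=B_{ij}M^*_{ij}$ for distinct inliers. We write $e_{ij}=|\widehat M_{ij}-M^*_{ij}|\le1$.

### A.1 Tools

**Factorisation [18].** A matrix of rank at most $r$ with entries in $[-1,1]$ can be written $UV^\top$, where $U$ and $V$ have $r$ columns and rows of squared norm at most $\sqrt r$. We also use the elementary bounds
$$\gamma_2(M\odot M')\le\gamma_2(M)\gamma_2(M'),\quad\|Z\odot M\|_{op}\le\gamma_2(M)\|Z\|_{op},\quad\|M_{|I}\|_*\le m\gamma_2(M).\tag{3}$$

**Operator norm [2, Corollary 3.12 and Remark 3.13].** Let $X$ be a symmetric $m\times m$ matrix whose entries on and above the diagonal are independent, centred and in $[-1,1]$. If the variances in each row sum to at most $v$, and $v\ge\log m$, then $\|X\|_{op}\le C\sqrt v$ with probability at least $1-m^{-2}$.

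**Bernstein's inequality.** A sum of independent centred variables bounded by $b$, with total variance at most $v$, exceeds $\sqrt{2vx}+2bx/3$ in absolute value with probability at most $2e^{-x}$.

**Pseudo-expectations** (see [10]). The form $(u,v)\mapsto\widetilde{\mathbb E}\langle u,v\rangle$ is positive semidefinite on polynomial vectors of degree at most $\ell$. Hence $|v|=(\widetilde{\mathbb E}\|v\|^2)^{1/2}$ is a seminorm, and the Cauchy–Schwarz inequality holds. A constant matrix $Z$ satisfies $|Zv|\le\|Z\|_{op}|v|$.

If $f$ is a sum of squares, so is $f^j(f-t)^2$ for every real $t$. Therefore $j\mapsto\widetilde{\mathbb E}f^j$ is log-convex, and
$$\widetilde{\mathbb E}f^j\le(\widetilde{\mathbb E}f^J)^{j/J}\qquad\text{for }1\le j\le J,\ \deg f^J\le2\ell.\tag{4}$$

The next two lemmas are proved in Section A.8.

**Lemma 1.** *Under Assumptions 1 and 2, if $C_0$ is large enough, the following event $\mathcal E$ has probability at least $1-2/m^2$:*
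$$\|(Y-W\odot M^*)_{|I}\|_{op}\le\tau,\qquad\|W_{|I}-B\|_{op}\le\tau/\sqrt k .$$

**Lemma 2.** *Let $\mathcal C$ be a compact convex set of $n\times n$ matrices with non-negative entries, containing a matrix with positive entries. Let $Q^\circ$ maximise $\sum\log Q_{ij}$ on $\mathcal C$, and let $Q\in\mathcal C$ be within $1/(8n^4)$ of the maximum. Then*
$$\sum_{i,j}\frac{Q'_{ij}}{Q^\circ_{ij}}\le n^2\quad\text{for all }Q'\in\mathcal C,\qquad\text{and}\qquad\frac1{Q_{ij}}\le\frac{1+n^{-2}}{Q^\circ_{ij}}\quad\text{for all }i,j.$$

### A.2 Proof of Proposition 1

The entries of $Y$ and $W$ are at most $m$. The set $\mathcal K_1$ is defined by linear matrix inequalities of size $n^{O(\ell)}$. By (2), multiplication by any variable increases $|\cdot|$ by a factor at most $k^{1/4}$. All moments are therefore bounded by $n^{O(\ell)}$, and $\mathcal K_1$ is compact.

The matrices (2) are contractions on the cube where all variables are at most $n^{-2}$ in absolute value. So $\mathcal K_1$ contains the moments of every law on this cube. Perturbing the uniform density by Legendre polynomials shows that $\mathcal K_1$ contains a ball of radius $n^{-O(\ell)}$ in the hyperplane $\widetilde{\mathbb E}1=1$, with a known centre at which $Q$ is positive.

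Similarly, $\mathcal K_2$ is compact and semidefinite representable with size $n^{O(1)}$. In the subspace $Q_{ii}=1$, it contains a ball of radius $n^{-O(1)}$ around the point with $Q_{ij}=n^{-4}$ for $i\neq j$, $N=0$ and $R_{ij}=n^{-4}$.

The objective is concave, so the ellipsoid method [13] returns a feasible point of the required accuracy in the stated time. ∎

### A.3 Proof of Theorem 1

On the intersection of two explanations, the difference of their matrices has rank at most $2k$ and small operator norm, hence small Frobenius norm. This argument uses singular vectors, which are not polynomials in the variables. The following lemma replaces them by exterior products.

**Lemma 3.** *Let $r\ge1$, $J=r(1+\lceil\log_2(2\kappa)\rceil)$ and $\ell\ge4J$. Let $\widetilde{\mathbb E}$ be a linear form on polynomials of degree at most $2\ell$, non-negative on squares, with $\widetilde{\mathbb E}1=1$. Let $\Delta$ be an $m\times m$ matrix of polynomials of degree at most 4, with rank at most $r$ at every point. Let $B$ be a constant matrix with entries in $[1/\kappa,1]$. If $|(B\odot\Delta)v|\le\sigma|v|$ for all $v$ of degree at most $\ell-4$, then*
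$$\widetilde{\mathbb E}\|\Delta\|_F^2\le32\kappa^2r\sigma^2 .$$

*Proof.* Write $g\preceq g'$ if $g'-g$ is a sum of squares. Put $f=\|\Delta\|_F^2$ and $X=B\odot\Delta$. Let $\delta_i$ and $x_i$ be the rows of $\Delta$ and $X$.

In the exterior algebra of $\mathbb R^m$, let $\iota_x$ be the adjoint of $\omega\mapsto x\wedge\omega$. We have $\iota_x(y\wedge\omega)+y\wedge\iota_x\omega=\langle x,y\rangle\omega$, and hence
$$\langle x,y\rangle\|\omega\|^2=\langle x\wedge\omega,y\wedge\omega\rangle+\langle\iota_x\omega,\iota_y\omega\rangle .\tag{5}$$
In particular, both $\|x\wedge\omega\|^2$ and $\|\iota_x\omega\|^2$ are $\preceq\|x\|^2\|\omega\|^2$. Completing squares in (5) gives
$$2\langle x_i,\delta_i\rangle\|\omega\|^2\preceq\|x_i\|^2\|\omega\|^2+\|\delta_i\wedge\omega\|^2+2\kappa\|\iota_{x_i}\omega\|^2+\frac1{2\kappa}\|\delta_i\|^2\|\omega\|^2 .$$
We sum over $i$ and use $2B_{ij}-B_{ij}^2-\frac1{2\kappa}\ge\frac1{2\kappa}$. This yields
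$$f\|\omega\|^2\preceq2\kappa\sum_i\|\delta_i\wedge\omega\|^2+4\kappa^2\sum_i\|\iota_{x_i}\omega\|^2 .\tag{6}$$

For $\omega\in\Lambda^t\mathbb R^m$, let $\widehat\omega$ be the matrix whose $j$-th row is the contraction of $\omega$ by the $j$-th basis vector. Then $\|\widehat\omega\|_F^2=t\|\omega\|^2$, and the last sum in (6) equals $\|X\widehat\omega\|_F^2$. Let $h$ be a polynomial with $\deg h+\deg\omega\le\ell-4$. The hypothesis, applied to the columns of $h\widehat\omega$, gives
$$\widetilde{\mathbb E}\big[h^2\|X\widehat\omega\|_F^2\big]\le t\sigma^2\,\widetilde{\mathbb E}\big[h^2\|\omega\|^2\big].\tag{7}$$

Define $E_0=1$ and $E_t=\sum_{i_1,\dots,i_t}\|\delta_{i_1}\wedge\dots\wedge\delta_{i_t}\|^2$. By (5), $E_t\preceq f^t$. By the rank assumption, $E_t$ is the zero polynomial for $t>r$.

Set $\mu_{u,t}=\widetilde{\mathbb E}[f^uE_t]\ge0$, $a=4\kappa^2r\sigma^2$ and $b=2\kappa$. Take $\omega=\delta_{i_1}\wedge\dots\wedge\delta_{i_t}$ in (6), multiply by the sum of squares $f^u$, sum over the indices and apply (7). We obtain
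$$\mu_{u+1,t}\le b\,\mu_{u,t+1}+a\,\mu_{u,t}\qquad\text{for }u+t\le J-1 .$$
Let $y=(\widetilde{\mathbb E}f^J)^{1/J}$. By (4), $\mu_{0,t}\le y^t$. Iterating the recursion therefore gives
$$y^J=\mu_{J,0}\le\sum_{t=0}^r\binom Jt a^{J-t}b^ty^t .$$
If $y>a$, the right-hand side is at most $2^Jb^ra^{J-r}y^r$. The choice of $J$ ensures that $2^J\le4^{J-r}$ and $b^r\le2^{J-r}$. So $y\le8a$ in all cases, and $\widetilde{\mathbb E}f\le y$ by (4). ∎

We now prove the theorem, working on the event $\mathcal E$.

**Step 1: weighted error.** Let $\Delta=(D(M^*-M)D)_{|I}$, which has rank at most $2k$ at every point. With $Z=W_{|I}-B$, the following identity holds on $I$:
$$B\odot\Delta=D(Y-W\odot M)D-D(Y-W\odot M^*)D-D(Z\odot M^*)D+D(Z\odot M)D .$$
Each of the four terms, restricted to $I$, multiplies the seminorm of a vector of degree at most $\ell-4$ by at most $\tau$. For the first term this is (2). For the second and third, it follows from $\mathcal E$, (3) and the constraint on $D$. For the fourth, it follows from (1), (2) and $\|Z\|_{op}\le\tau/\sqrt k$.

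Lemma 3 thus applies with $r=2k$ and $\sigma=4\tau$. By Cauchy–Schwarz,
$$(Q_{ij}M^*_{ij}-N_{ij})^2=\big(\widetilde{\mathbb E}[w_iw_j\Delta_{ij}]\big)^2\le Q_{ij}\,\widetilde{\mathbb E}\Delta_{ij}^2 .$$
Projection on $[0,1]$ can only reduce the error, so
$$\sum_IQ_{ij}e_{ij}^2\le K,\qquad\text{where }K=1024\kappa^2k\tau^2=C\theta m^2 .\tag{8}$$

**Step 2: the inliers are well covered.** Take $w=\mathbf 1_{\mathcal I}$, and take $U,V$ from the factorisation of $M^*$. On $\mathcal E$, the matrices (2) are contractions at this point. Evaluation at this point therefore belongs to $\mathcal K_1$, and its weight matrix is $\mathbf 1_I$. Lemma 2 gives $\sum_I1/Q_{ij}\le n^2+1$. The constraint on $D$ implies $Q_{ij}\le1$. Hence
$$\sum_I\frac{(1-Q_{ij})^2}{Q_{ij}}\le\sum_I\Big(\frac1{Q_{ij}}-1\Big)\le m^2(2\epsilon+\epsilon^2)+1 .\tag{9}$$

**Step 3: conclusion.** Since $e_{ij}\le1$, we have $e_{ij}^q\le Q_{ij}e_{ij}^q+(1-Q_{ij})e_{ij}$. We apply Hölder's inequality to the first term and Cauchy–Schwarz to the second. By (8) and (9),
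$$\sum_Ie_{ij}^q\le m^{2-q}K^{q/2}+\sqrt{K\big(m^2(2\epsilon+\epsilon^2)+1\big)} .$$
It remains to divide by $m^2$ and to use $m^{-2}\le\theta\le1$. ∎

### A.4 Proof of Theorem 2

Take $\Pi_{ij}=p$, and let $r=\lfloor k/2\rfloor\ge k/3$. Fix integers $g,h\ge1$ and levels $l_0,l_1\in[0,\rho]$. Let $P_a$ be the law of the symbols of $g$ independent pairs with connection probability $l_a$. Assume that
$$rhg\le m/2,\qquad r(h^2-h)g\le s,\qquad\mathrm{TV}(P_0,P_1)\le1/2 .\tag{10}$$
Define
$$P_{01}=P_{10}=\frac{\min(P_0,P_1)}{1-\mathrm{TV}(P_0,P_1)},\qquad P_{aa}=2P_a-P_{01}.$$
By (10) these are probability measures, and $(P_{a0}+P_{a1})/2=P_a$.

**The network.** There are $m-rhg$ *anchor* nodes and $r$ grids. Each grid has $h\times h$ cells, and each cell holds $g$ nodes. Extra nodes are added to reach a total of $n$.

For each grid and each anchor $j$, draw independent fair bits $\xi_{aj}$ for the rows $a$ and $\eta_{bj}$ for the columns $b$. Given these bits, draw the symbols between cell $(a,b)$ and anchor $j$ from $P_{\xi_{aj}\eta_{bj}}$, independently. All other pairs are non-edges, observed independently with probability $p$.

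**The inliers.** In each grid, choose one of the $2h$ rows and columns uniformly, independently of everything else. The inliers are the anchors and the nodes of the chosen lines.

Condition on the chosen lines and on their bits. The cells of a chosen line lie on distinct crossing lines, whose bits remain independent and fair. So the symbols on $I$ follow the model of Section 2. The entry of $L^*$ between a node of a chosen line and anchor $j$ is $l_0$ or $l_1$, according to the bit of this line at $j$. All other entries are zero, so the rank is at most $2r\le k$.

**The risk.** Consider a node $i$ of cell $(a,b)$ and an anchor $j$. The data do not depend on the chosen lines. So the expected contribution of $(i,j)$ to $\sum_I|\widehat L_{ij}-L^*_{ij}|^q$ is
$$\frac1{2h}\mathbb E\big[|\widehat L_{ij}-l_{\xi_{aj}}|^q+|\widehat L_{ij}-l_{\eta_{bj}}|^q\big]\ge\frac{|l_1-l_0|^q}{4h}\,\mathbb P(\xi_{aj}\neq\eta_{bj})=\frac{|l_1-l_0|^q}{8h}.$$
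There are at least $rh^2gm/2$ such pairs. Hence
$$\mathcal R_q(\widehat L)\ge\frac{rhg}{16m}\Big(\frac{|l_1-l_0|}\rho\Big)^q.\tag{11}$$

**First choice of parameters.** Take $l_0=0$, $l_1=\rho$ and $g=\lfloor m/(2d)\rfloor\ge1$. Then $\mathrm{TV}(P_0,P_1)\le gp\rho\le1/2$, and $u=rg$ lies in $[m\theta/12,m\theta/4]$. Take
$$h=\max\Big(1,\big\lfloor\min\big(\sqrt{s/u},\,m/(2u)\big)\big\rfloor\Big).$$
Then (10) holds and $hu\ge\frac12\min(\sqrt{su},m/2)$. So (11) is at least $c\min(1,\sqrt{\epsilon\theta})$.

**Second choice of parameters.** Take $h=1$, $g=\lfloor m/(2r)\rfloor$, $l_0=\rho/2$ and $l_1=\rho/2+\rho\sqrt\theta/4$. Then
$$\mathrm{KL}(P_1\|P_0)\le gp\,\frac{(l_1-l_0)^2}{l_0(1-l_0)}\le\frac{gp\rho\theta}6\le\frac14 ,$$
so (10) holds by Pinsker's inequality. Since $rg\ge m/4$, (11) is at least $c\theta^{q/2}$. The larger of the two bounds gives the theorem. ∎

### A.5 Proof of Theorem 3

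We work on $\mathcal E$.

**Step 1: weighted error.** For $(i,j)\in I$, put
$$H_{ij}=Q_{ij}(M^*_{ij})^2-2N_{ij}M^*_{ij}+R_{ij}\ge Q_{ij}e_{ij}^2,$$
where the inequality follows from the $2\times2$ constraint. Expanding the right-hand side shows that
$$W\odot H=(Q\odot Y-N\odot W)\odot M^*-(N\odot Y-R\odot W)-(Y-W\odot M^*)\odot(Q\odot M^*-N).$$
We sum over $I$. By (3) and the duality of the operator and nuclear norms, $\langle W,H\rangle\le4\tau\sqrt k\,m$. Moreover $\gamma_2(H)\le4k$, so $\langle B-W,H\rangle\le4\tau\sqrt k\,m$. Hence
$$\sum_IQ_{ij}e_{ij}^2\le\kappa\langle B,H\rangle\le8\kappa\tau\sqrt k\,m=C\sqrt\theta\,m^2 .$$

**Step 2: the inliers are well covered.** Let $(Q^\circ,N^\circ,R^\circ)$ be an exact maximiser. For $t>0$, let $\Lambda$ be the diagonal matrix with entries $(1+t\mathbf 1_{i\in\mathcal I})^{-1/2}$. Consider the triple
$$\Lambda(Q^\circ+t\mathbf 1_I)\Lambda,\qquad\Lambda(N^\circ+tM^*)\Lambda,\qquad\Lambda(R^\circ+tM^*\odot M^*)\Lambda .$$
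It belongs to $\mathcal K_2$. The semidefinite and diagonal constraints are clear, and the $\gamma_2$ constraints follow by concatenating factorisations. For the last two constraints, let $X$ and $X'$ be symmetric with operator norms at most $\sigma$, and let $X'$ be supported on $I$. Then $\pm(X+tX')\preceq\sigma\Lambda^{-2}$. By $\mathcal E$ and (3), this applies with $\sigma=\tau$ and $\sigma=\sqrt k\,\tau$ respectively.

Optimality gives $\sum_I\log(1+t/Q^\circ_{ij})\le nm\log(1+t)$. Letting $t\to0$ and using Lemma 2, we get $\sum_I1/Q_{ij}\le2nm$. By Cauchy–Schwarz, $\sum_Ie_{ij}\le(C\sqrt\theta\,m^3n)^{1/2}$, which is the claim. ∎

### A.6 Proof of Theorem 4

Let $\lambda=C_1\theta m\log m$. Let $\mathcal D(T,T')$ be the set of matrices supported on $T\times T'$, of rank at most $2k$, with entries in $[-1,1]$. Call $(S,M)$ *plausible* if $|S|=m$, the matrix $M\in[0,1]^{S\times S}$ has rank at most $k$, and
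$$|\langle Y-W\odot M,\Delta\rangle|\le\frac{\|\Delta\|_F^2}{8\kappa}+\lambda(|T|+|T'|)\tag{12}$$
for all $T,T'\subset S$ and all $\Delta\in\mathcal D(T,T')$.

**Lemma 4.** *If $C_1$ is large enough, the following holds with probability at least $1-m^{-2}$. The pair $(\mathcal I,M^*)$ is plausible, and $|\langle W-B,\Delta\odot\Delta\rangle|$ is at most the right-hand side of (12) for all $T,T'\subset\mathcal I$ and $\Delta\in\mathcal D(T,T')$.*

The proof is in Section A.8. We work on this event. Let $(S,M)$ be plausible, let $T,T'\subset S\cap\mathcal I$, and let $\Delta=(M^*-M)_{|T\times T'}$. Then
$$\frac{\|\Delta\|_F^2}\kappa\le\langle B,\Delta\odot\Delta\rangle=\langle Y-W\odot M,\Delta\rangle-\langle Y-W\odot M^*,\Delta\rangle-\langle W-B,\Delta\odot\Delta\rangle .$$
Bounding the three terms gives
$$\|\Delta\|_F^2\le5\kappa\lambda(|T|+|T'|).\tag{13}$$

**The estimator.** For each set $S$ that occurs in a plausible pair, fix one such pair $(S,M^S)$. For a probability $\nu$ on these sets, put $\pi_i=\nu(i\in S)+m/n$ and $Q_{ij}=\nu(i,j\in S)$. Let $b=1/\log m<1$. Choose $\nu$ to maximise
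$$\Phi(\nu)=\sum_{i,j}(\pi_i\pi_j)^{1-b}Q_{ij}^b ,$$
and set $\widehat M_{ij}=\mathbb E_\nu[M^S_{ij}\mid i,j\in S]$, or $0$ when this is undefined. Return $\widehat L=\rho\widehat M$.

**Coverage.** By Hölder's inequality, $\Phi\le4m^2$. Comparing $\nu$ with $(\nu+t\delta_{\mathcal I})/(1+t)$ gives
$$\sum_{i,j}(\pi_i\pi_j)^{1-b}\big(Q_{ij}+t\mathbf 1_{(i,j)\in I}\big)^b\le(1+t)^2\Phi(\nu).$$
Let $t\to0$. This shows that $Q_{ij}>0$ on $I$, and that $u_{ij}=\pi_i\pi_j/Q_{ij}$ satisfies $b\sum_Iu_{ij}^{1-b}\le8m^2$. Since $\min(u,m)\le m^bu^{1-b}$ and $m^b=\exp(1)$,
$$\sum_I\min(u_{ij},m)\le22m^2\log m .\tag{14}$$

**Weighted error.** Let $T_x=\{i\in S\cap\mathcal I:1/\pi_i>x\}$, which is empty for $x\ge n/m$. By Jensen's inequality and (13),
$$\sum_I\frac{e_{ij}^2}{u_{ij}}\le\mathbb E_\nu\int_0^{n/m}\!\!\int_0^{n/m}\big\|(M^*-M^S)_{|T_x\times T_y}\big\|_F^2\,dx\,dy\le10\kappa\lambda\frac nm\,\mathbb E_\nu\sum_{i\in S\cap\mathcal I}\frac1{\pi_i}\le10\kappa\lambda n .$$
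By (14), at most $22m\log m$ pairs have $u_{ij}>m$. On the other pairs we use Cauchy–Schwarz and (14). Thus
$$\sum_Ie_{ij}\le22m\log m+\sqrt{220\kappa\lambda nm^2\log m}\le Cm^2\log(m)\sqrt{(1+\epsilon)\theta}.\qquad∎$$

### A.7 Proof of Theorem 5

We may assume that $\widehat L$ is symmetric. Put $\beta=p\rho$ and $t=\lceil1/\alpha\rceil$.

**Step 1: a score for pairs.** Let $G\sim\mathcal G(2m,\beta,\alpha)$. Relabel its vertices at random, so that the construction is equivariant, and replace each vertex by $t$ clones. Two clones are shown as an edge if their originals are adjacent. Every other pair of clones is shown, independently, as a non-edge with probability $p$ and as missing otherwise. Since $2mt\le n$, we can add nodes whose pairs are all missing to reach $n$ nodes.

Run $\widehat L$ on this network. For $u\ne v$, let $T_{uv}\in[0,1]$ be the average of $\widehat L/\rho$ over the $t^2$ pairs formed by a clone of $u$ and a clone of $v$.

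With probability $1-o(1)$ we have $\alpha m\le|S|\le m$, and this remains true given the memberships of two fixed vertices. Condition on such a set $S$. The network has two readings in the model of Section 2.

* Let $\mathcal I$ be a uniform $m$-subset of the clones of $S$. Then $L^*=0$ and $\Pi_{ij}=p$. Averaging the risk bound over $\mathcal I$ and using equivariance gives $\mathbb ET_{uv}\le1/10+o(1)$ for distinct $u,v\in S$.
* Let $\mathcal I$ consist of one uniform clone of each of $m$ uniformly chosen distinct vertices outside $S$. The symbols on $I$ are independent, with $\Pi_{ij}=\beta+(1-\beta)p$. This lies in $[p,3p/2]$, and equals $p$ when $p=1$. The matrix $L^*$ is constant, equal to $z\rho$ with $z=p/\Pi_{ij}\in[2/3,1]$. Hence $\mathbb E|T_{uv}-z|\le1/10+o(1)$ for distinct $u,v\notin S$.

For $j\in\{0,1,2\}$, let $a_j$ be the expectation of $T_{uv}$, given that $u,v$ are non-adjacent and that exactly $j$ of them are in $S$. Non-adjacency has probability at least $1/2$. Therefore $a_2\le1/10+o(1)$ and $a_0\ge2/3-2/10-o(1)$. For large $m$, we get $a_0-a_2>1/3$.

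**Step 2: amplification.** Let $J=\lceil C\log m\rceil$ and $n_0=2+J(2m-2)$. Consider a graph from $\mathcal G(n_0,\beta,\alpha)$, with planted set $S$. For each non-adjacent pair $u,v$, split the other vertices into $J$ groups of size $2m-2$. Apply Step 1 to each group together with $u$ and $v$, and let $\overline T_{uv}$ be the average of the $J$ scores.

Given the memberships of $u,v$ and their non-adjacency, these scores are independent. By Hoeffding's inequality and a union bound, with probability $1-o(1)$,
$$\big|\overline T_{uv}-a_{|\{u,v\}\cap S|}\big|\le1/20\qquad\text{for all non-adjacent }u\neq v .$$

**Step 3: recovery.** At least one of $a_1-a_2$ and $a_0-a_1$ exceeds $1/6$.

In the first case, take any $v\in S$. Then $S$ consists of $v$ and of its non-neighbours $u$ for which $\overline T_{uv}$ is below some threshold.

In the second case, some threshold separates the non-adjacent pairs with both ends outside $S$ from all other non-adjacent pairs. With probability $1-o(1)$, every vertex outside $S$ belongs to such a pair. Then $S$ is the set of the remaining vertices.

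Trying all vertices $v$ and all thresholds gives a list of polynomial size that contains $S$. We return the largest independent set in this list. Given $S$, the probability that another independent set of size $|S|$ exists is at most
$$\sum_{j\ge1}n_0^{2j}(1-\beta)^{j(|S|-1)/2},$$
where $j$ counts its vertices outside $S$. With probability $1-o(1)$ we have $\beta|S|\ge\alpha d\gg\log n_0$, and this sum is then $o(1)$. So $S$ is the unique largest independent set, and it is returned. ∎

### A.8 Proof of auxiliary Lemmas

#### A.8.1 Proof of Lemma 1

Apply the operator norm bound to the centred version of $(\Omega\odot A)_{|I}$, with $v=\kappa d$. It gives $\|(Y-\mathbb EY)_{|I}\|_{op}\le Cm/\sqrt d$.

If $\kappa=1$, then $W_{|I}=B$. Otherwise, apply the bound to the centred version of $\Omega_{|I}$, with $v=\kappa mp$. By Assumption 2,
$$\|W_{|I}-B\|_{op}\le Cm\sqrt{\rho/d}\le Cm/\sqrt{kd}.$$
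Finally, on $I$,
$$Y-W\odot M^*=(Y-\mathbb EY)-\mathrm{diag}(M^*)-(W-B)\odot M^* .$$
We conclude with (3), $\gamma_2(M^*)\le\sqrt k$ and $1\le m/\sqrt d$. ∎

#### A.8.2 Proof of Lemma 2

The first claim is the first-order optimality condition at $Q^\circ$. Put $r_{ij}=Q_{ij}/Q^\circ_{ij}$. The first claim and the near-optimality of $Q$ give
$$\sum_{i,j}(r_{ij}-1-\log r_{ij})\le\frac1{8n^4}.$$
Each term is non-negative, and is at least $(1-r_{ij})^2/2$ when $r_{ij}\le1$. Hence $r_{ij}\ge1-1/(2n^2)\ge(1+n^{-2})^{-1}$. ∎

#### A.8.3 Proof of Lemma 4

Fix non-empty $T,T'\subset\mathcal I$, and put $t=|T|+|T'|$. Fix a matrix $\Delta$ supported on $T\times T'$, with entries in $[-2,2]$.

In both $\langle Y-W\odot M^*,\Delta\rangle$ and $\langle W-B,\Delta\odot\Delta\rangle$, the diagonal contributes at most $2t$ in absolute value. The rest is a sum, over pairs $i<j$, of independent centred variables bounded by $Cm/d$, with total variance at most $C(m/d)\|\Delta\|_F^2$. By Bernstein's inequality, with probability at least $1-4e^{-x}$, both quantities are bounded in absolute value by
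$$\frac{\|\Delta\|_F^2}{8\kappa}+\frac{Cmx}d+2t .$$

Now factorise each element of $\mathcal D(T,T')$ as in Section A.1, and round the entries of the factors to multiples of $m^{-6}$. Since $2k\le m$, this produces at most $(3m^7)^{2kt}$ matrices, which approximate $\mathcal D(T,T')$ within $3m^{-4}$ in $\|\cdot\|_\infty$. The entries of $Y$ and $W$ are at most $m$. So rounding changes the two scalar products and $\|\Delta\|_F^2$ by at most $C$.

There are at most $tm^t$ pairs $(T,T')$ for each value of $t$. Take $x=C'kt\log m$ with $C'$ large. A union bound over $t$, the sets and the rounded matrices gives a failure probability of at most $m^{-2}$. All additive terms are then at most $\lambda t$, provided that $C_1$ is large enough. ∎
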